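# On the number of stem vectors of the componentwise minimum of two affine vector functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Dussault, Gilbert and Plaquevent-Jourdain compute the B-differential of the componentwise minimum of two affine functions from the stem vectors (signed circuits) of a real matrix $V$, whose hyperplane arrangement has one cell per Jacobian. We compare the number of stem vectors with the number $N$ of Jacobians, when $V$ has rank $r$ and $p$ pairwise non-colinear columns. We construct matrices with $p\leqslant(\log_2N)^2$ and $N^{2-o(1)}$ stem vectors, on which any algorithm that lists all the stem vectors takes almost quadratic time. The exponent is optimal, since there are never more than $pN^2/2^r$ stem vectors. This bound comes from the sharp inequality $2^rT(1,1)\leqslant T(1,0)\,T(2,0)$, which we prove for the Tutte polynomial of every simple matroid. For fixed $r\geqslant3$, and for $p\geqslant3r$ and $N\geqslant2^{r+1}p$, the largest number of stem vectors of such a matrix with at most $p$ columns and $N$ Jacobians is shown to have the exact order $p^3+\min(N^2,Np^{\lceil r/2\rceil},p^{r+1})$. Finally, we give matrices on which $N^{1-o(1)}$ stem vectors are indispensable.

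**Keywords** B-differential · Beck's theorem · dual approach · hyperplane arrangement · lower bound · matroid circuit · stem vector · Tutte polynomial.

**Mathematics Subject Classification (2020)** 05B35 · 05C31 · 49J52 · 52C10 · 52C35 · 68Q25.

## 1 Introduction

Let $A,B\in\mathbb R^{m\times n}$ and $a,b\in\mathbb R^m$, and consider the componentwise minimum

$$H(x)=\min(Ax+a,Bx+b).$$

Its B-differential $\partial_BH(x)$ collects the limits of the Jacobians of $H$ at points of differentiability tending to $x$. Let $V\in\mathbb R^{n\times p}$ have as columns $v_1,\dots,v_p$ the transposed nonzero rows of $B-A$ for which the two affine functions agree at $x$. By [6; proposition 3.3], $\partial_BH(x)$ is in bijection with

$$\mathcal S:=\{s\in\{\pm1\}^p:\ \text{some } d\in\mathbb R^n \text{ satisfies } s_iv_i^{\mathsf T}d>0\text{ for all } i\},$$

hence with the cells of the arrangement of the hyperplanes $v_i^\perp$. Every matrix with nonzero columns occurs in this way: take $H(x)=\min(0,V^{\mathsf T}x)$ at $x=0$. We set $N:=|\mathcal S|$ and $r:=\operatorname{rank}(V)$.

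Rada and Černý [17] list $\mathcal S$ by solving at most $pN$ linear optimization (LO) problems. Dussault, Gilbert and Plaquevent-Jourdain [6] replace some or all of these problems by combinatorial tests. A *circuit* of $V$ is a minimal dependent set of columns. The two opposite sign patterns of its linear relation are its *stem vectors*. A sign vector lies outside $\mathcal S$ exactly when it contains a stem vector as a subvector [6; proposition 3.9]. The algorithm STEM of [6], like the options $\mathrm D_3$ and $\mathrm D_4$ of their algorithm ISF, begins by computing all the stem vectors. The option $\mathrm D_4$ has the best mean speed-up in their experiments, and faster generation and better storage of the stem vectors are proposed in [6; § 6] as further improvements.

The room for such improvements depends on how the number $\varsigma$ of circuits compares with the output size $N$. No bound in terms of $N$ alone exists if columns may be repeated, since a repetition increases $\varsigma$ without changing $N$. We therefore assume, as in [6; § 5.2.2], that $V$ is *simple*: its columns are nonzero and pairwise non-colinear. Colinear columns can always be removed beforehand.

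The classical bound $\varsigma\leqslant\binom p{r+1}$ and the lower bounds on $N$ in [6; proposition 4.7] only give $\varsigma\leqslant N^{O(\log N)}$. We know of no earlier polynomial bound. Circuits have been compared with bases, recently by Fu [9] for binary matroids. Bases are compared with cells in the work on the Merino–Welsh conjecture [15,2], but those inequalities also involve the cells of the dual arrangement, which can be exponentially more numerous. Lund [14] and Do [5] estimate the number of flats of a real configuration of fixed rank. Their use of skew lines and of Beck's theorem lies behind sections 4 and 5.

After the background of section 2, section 3 proves that every simple matroid of rank $r$ satisfies

$$2^r\,T(1,1)\leqslant T(1,0)\,T(2,0),\tag{1.1}$$

where $T$ is its Tutte polynomial, and determines the cases of equality (proposition 3.4). It follows that a simple matrix has at most $(p-r)N^2/(3\cdot2^r)$ stem vectors (corollary 3.5).

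Section 4 shows that the exponent 2 is attained. It gives simple integer matrices with $p\leqslant(\log_2N)^2$ and $N^{2-o(1)}$ stem vectors (proposition 4.3).

Section 5 determines, for each fixed $r\geqslant3$ and up to constant factors, the largest value of $\varsigma$ under given bounds on $p$ and $N$ (proposition 5.4). In particular, the number of stem vectors per Jacobian has the order $p^{\lceil r/2\rceil}$ in the worst case, against $p^2$ in general position. Moreover, whatever the rank, only $N^{2+o(1)}$ stem vectors have more than three components (corollary 5.5). Unlike (1.1), these results fail for general matroids.

Section 6 draws the algorithmic consequences for simple matrices. The algorithm STEM can be run in time polynomial in $n$, $p$ and $N$, but no implementation of it can match the linear dependence on $N$ of [17]. For the variant that learns stem vectors from LO problems, $N^{1-o(1)}$ such problems can be necessary.

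*Notation.* We write $[j:k]:=\{j,\dots,k\}$ and $\mathcal S^c:=\{\pm1\}^p\setminus\mathcal S$. The $e_i$ are the standard basis vectors and $\operatorname{vect}(Q)$ is the span of $Q$. A finite set of vectors is *simple* if they are nonzero and pairwise non-colinear. The constants implied by $O_r$, $\Omega_r$ and $\Theta_r$ depend only on $r$.

## 2 Background

Our matroid terminology is that of [16]. Let $M$ be a matroid of rank $r$ on a set $E$, with Tutte polynomial $T$. We set

$$b(M):=T(1,1),\qquad\mu(M):=T(1,0),\qquad N(M):=T(2,0).$$

Thus $b(M)$ is the number of bases and $\mu(M)$ is the unsigned Möbius invariant. For the matroid of the columns of $V$, Winder's formula [19] reads $N(M)=|\mathcal S|$.

For $X\subseteq E$, the symbols $b(X)$, $\mu(X)$ and $N(X)$ refer to the restriction $M|X$, and $\mu(X/g)$ refers to $(M|X)/g$. A *coatom* is a flat $F$ of rank $r-1$, and we set $n_F:=|E\setminus F|$. Sums indexed by $F$ run over coatoms.

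Both $\mu$ and $N$ vanish on a matroid with a loop. For a loopless $M$, we use the following standard facts; see [4,20] for (M1)–(M4) and [3], [16; § 7.1] for (M5).

- **(M1)** The integers $\mu(M)$ and $N(M)$ are positive and depend only on the lattice of flats. The invariants $b$, $\mu$ and $N$ are multiplicative on direct sums. If $r\geqslant1$, then $2\mu(M)\leqslant N(M)\leqslant2^r\mu(M)$.
- **(M2)** $N(M)=\sum_G\mu(G)$, where $G$ runs over all the flats.
- **(M3)** For $g\in E$, one has $N(M)=N(M\setminus g)+N(M/g)$. One has $\mu(M)=\mu(M/g)$ if $g$ is a coloop, and $\mu(M)=\mu(M\setminus g)+\mu(M/g)$ otherwise. Hence a deletion cannot increase $N$, and a deletion that preserves the rank cannot increase $\mu$.
- **(M4)** (Weisner's identity) For $g\in E$, one has $\sum_{F\not\ni g}\mu(F)=\mu(M)$.
- **(M5)** Suppose that $M$ is connected and $M/g$ is not. Then $M$ is the *parallel connection* of two connected proper restrictions $M_i=M|E_i$, where $E_1\cup E_2=E$ and $E_1\cap E_2=\{g\}$. Their ranks satisfy $r_1+r_2=r+1$, and $\mu(M)=\mu(M_1)\mu(M_2)$. If $F_i$ denotes a coatom of $M_i$, the coatoms of $M$ are the sets $F_1\cup E_2$ with $g\in F_1$, the sets $E_1\cup F_2$ with $g\in F_2$, and the sets $F_1\cup F_2$ avoiding $g$. The value of $\mu$ on each of these unions is the product of its values on the two terms.

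**Lemma 2.1 (comparison with a coatom)** *Let $F$ be a coatom of a simple matroid $M$. Then*

1) $N(M)\geqslant(n_F+1)\,N(F)$,
2) $\mu(M)\leqslant\sum_{g\in E\setminus F}\mu(M/g)$.

*Proof* Write $E\setminus F=\{g_1,\dots,g_{n_F}\}$ and let $M_j$ be the restriction of $M$ to $F\cup\{g_1,\dots,g_j\}$. The element $g_j$ is a coloop of $M_j$ only for $j=1$. By (M3),

$$N(M)=N(F)+\sum_jN(M_j/g_j)\qquad\text{and}\qquad\mu(M)=\sum_j\mu(M_j/g_j).$$

The matroid $M_j/g_j$ has rank $r-1$, and it is loopless because $M$ is simple. It has $M|F$ as a restriction and is itself a restriction of $M/g_j$. The monotonicity in (M3) gives both claims. □

## 3 A quadratic upper bound

### 3.1 Weighted sums over the coatoms

For a loopless matroid $M$ and a function $f:[1,\infty)\to\mathbb R$, define

$$\Sigma_f(M):=\sum_F\mu(F)f(n_F)\qquad\text{and}\qquad\alpha_f(M):=\frac{\Sigma_f(M)}{\mu(M)}.$$

Both are zero for the empty matroid. We need two choices of $f$: the constant $1$ and $\varphi(t):=t/(t+1)$. The main step towards (1.1) is the inequality $\alpha_\varphi\leqslant r/2$.

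**Lemma 3.1 (decomposition rules)**

1) *$\alpha_f$ is additive on direct sums.*
2) *In the situation of* (M5)*, if $f$ is concave, then $\alpha_f(M)\leqslant\alpha_f(M_1)+\alpha_f(M_2)-f(1)$. The inequality is strict if $f$ is strictly concave.*
3) *If $M$ is simple and $g$ is not a coloop, then $\sum_{F\ni g}\mu(F/g)=\Sigma_1(M/g)$ and*

$$\Sigma_f(M)=\Sigma_f(M\setminus g)+\sum_{F\ni g}\mu(F/g)f(n_F)+\sum_{F\not\ni g}\mu(F)\,[f(n_F)-f(n_F-1)].\tag{3.1}$$

*Proof* 1) A coatom of a direct sum is a coatom of one summand together with the whole other summand. Adding that summand changes neither $n_F$ nor the weight $\mu(F)/\mu(M)$.

2) By (M5), the coatoms containing $g$ contribute equally to $\alpha_f(M)$ and to $\alpha_f(M_1)+\alpha_f(M_2)$. A coatom $F=F_1\cup F_2$ avoiding $g$ has $n_F=n_{F_1}+n_{F_2}-1$, so that concavity gives

$$f(n_F)\leqslant f(n_{F_1})+f(n_{F_2})-f(1).$$

Its weight is the product of the weights $\mu(F_i)/\mu(M_i)$. By (M4), for each $i$, the latter sum to one over the $F_i$ avoiding $g$. Summing the weighted inequalities gives the claim. Since $M_i$ has no coloop, $n_{F_i}\geqslant2$, which gives the strict version.

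3) The coatoms of $M/g$ are the sets $F\setminus\{g\}$ with $g\in F$, which gives the first identity. The coatoms of $M\setminus g$ are the sets $F\setminus\{g\}$ that have rank $r-1$, and each comes from a single $F$. The complement of such a set in $E\setminus\{g\}$ has $n_F$ elements if $g\in F$ and $n_F-1\geqslant1$ elements otherwise. Applying (M3) to $M|F$ for each $F\ni g$ yields (3.1). □

The next estimate also follows from the flawlessness of the $h$-vector of the broken circuit complex, proved in [11] for matroids representable in characteristic zero. We give a direct proof for all loopless matroids.

**Lemma 3.2 (constant weight)** *A loopless matroid $M$ of rank $r$ with $c$ connected components satisfies $\alpha_1(M)\leqslant(r+c)/2$.*

*Proof* We argue by induction on $|E|$. The claim is clear if $|E|\leqslant1$. By (M1) and lemma 3.1(1), we may assume that $M$ is simple and connected, with $r\geqslant2$. Pick $g\in E$. If $M/g$ is disconnected, lemma 3.1(2) gives

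$$\alpha_1(M)\leqslant\frac{r_1+1}2+\frac{r_2+1}2-1=\frac{r+1}2.$$

Suppose now that $M/g$ is connected, and let $X_1,\dots,X_k$ be the components of $M\setminus g$. We claim that

$$\mu(M)\geqslant k\,\mu(M\setminus g).\tag{3.2}$$

Set $Y_i:=\bigcup_{j\ne i}X_j$. The contraction $M/Y_i$ is an extension of $M|X_i$ by $g$, of the same rank. The element $g$ is not a loop in it, since otherwise $X_i$ would be a separator of $M$. Each coatom $F'$ of $M/Y_i$ that avoids $g$ gives a coatom $F'\cup Y_i$ of $M$ that avoids $g$, and $\mu(F'\cup Y_i)=\mu(F')\mu(Y_i)$. By (M4) in $M/Y_i$, these values add up to

$$\mu(M/Y_i)\,\mu(Y_i)\geqslant\mu(X_i)\,\mu(Y_i)=\mu(M\setminus g).$$

Different indices $i$ give different coatoms, so (M4) in $M$ proves (3.2).

Finally, (3.1), the induction hypothesis and (3.2) give

$$2\Sigma_1(M)\leqslant(r+k)\,\mu(M\setminus g)+r\,\mu(M/g)=r\,\mu(M)+k\,\mu(M\setminus g)\leqslant(r+1)\,\mu(M).\qquad\square$$

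The following proof sums a deletion–contraction inequality over all the elements, a device also used for the zone theorem in [7].

**Lemma 3.3 (concave weight)** *A simple matroid $M$ of rank $r$ satisfies $\alpha_\varphi(M)\leqslant r/2$. The inequality is strict if some component has rank at least $3$.*

*Proof* We again use induction on $|E|$. Equality holds if $|E|\leqslant1$. By lemma 3.1(1), we may assume that $M$ is connected and $r\geqslant2$. If some $M/g$ is disconnected, lemma 3.1(2) gives $\alpha_\varphi(M)<(r_1+r_2-1)/2=r/2$.

Suppose that every $M/g$ is connected. With $f=\varphi$, the identity (3.1) becomes

$$\Sigma_\varphi(M)=\Sigma_\varphi(M\setminus g)+\Sigma_1(M/g)-\sum_{F\ni g}\frac{\mu(F/g)}{n_F+1}+\sum_{F\not\ni g}\frac{\mu(F)}{n_F(n_F+1)}.$$

The first term is at most $\frac r2\mu(M\setminus g)$ by induction. The second is at most $\frac r2\mu(M/g)$ by lemma 3.2, since $M/g$ is loopless, connected and of rank $r-1$. Together they are at most $\frac r2\mu(M)$. We now sum over $g\in E$. A coatom $F$ appears $n_F$ times in the last sum, so that

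$$|E|\Big(\Sigma_\varphi(M)-\frac r2\,\mu(M)\Big)\leqslant\sum_F\frac1{n_F+1}\Big(\mu(F)-\sum_{g\in F}\mu(F/g)\Big).$$

Apply lemma 2.1(2) to $M|F$ and one of its coatoms $F'$. It shows that the last parenthesis is at most $-\sum_{g\in F'}\mu(F/g)$. This quantity is nonpositive. It is negative if $r\geqslant3$, because $F'$ is then nonempty. □

### 3.2 Bases, independent sets and circuits

**Proposition 3.4 (bases versus cells)** *Every simple matroid $M$ of rank $r$ satisfies*

$$2^r\,b(M)\leqslant\mu(M)\,N(M),$$

*with equality if and only if all its components have rank at most $2$.*

*Proof* We use induction on $r$, the case $r=0$ being trivial. A basis with a marked element consists of a basis of some coatom $F$ and an element outside $F$. Using successively the induction hypothesis, lemma 2.1(1) and lemma 3.3, we get

$$r\,b(M)=\sum_Fn_F\,b(F)\leqslant\frac1{2^{r-1}}\sum_Fn_F\,\mu(F)N(F)\leqslant\frac{N(M)}{2^{r-1}}\,\Sigma_\varphi(M)\leqslant\frac r{2^r}\,\mu(M)N(M).$$

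The last inequality is strict if a component has rank at least $3$.

Conversely, $(b,\mu,N)$ equals $(1,1,2)$ for a single element, and $(\binom k2,k-1,2k)$ for a simple matroid of rank $2$ with $k$ elements. Equality holds in both cases and is preserved by direct sums. □

**Corollary 3.5 (upper bound on the number of stem vectors)** *A simple matroid $M$ of rank $r\geqslant1$ with $p$ elements has at most $N(M)^2/2^r$ independent sets, and its number $\varsigma$ of circuits satisfies*

$$2\varsigma\leqslant\frac{2(p-r)\,\mu(M)N(M)}{3\cdot2^r}\leqslant\frac{(p-r)\,N(M)^2}{3\cdot2^r}.\tag{3.3}$$

*In particular,* (3.3) *bounds the number $2\varsigma$ of stem vectors of a simple matrix.*

*Proof* Let $G$ be a flat of rank $k$. Lemma 2.1(1), applied along a maximal chain of flats from $G$ to $E$, gives $N(G)\leqslant2^{k-r}N(M)$. Hence $b(G)\leqslant2^{-r}\mu(G)N(M)$ by proposition 3.4. Each independent set is a basis of exactly one flat, so (M2) gives the first claim.

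For a circuit $J$ and $g\in J$, extend $J\setminus\{g\}$ to a basis $I$. The pair $(I,g)$ determines $J$, which is the only circuit in $I\cup\{g\}$. Since $|J|\geqslant3$, we obtain $3\varsigma\leqslant(p-r)\,b(M)$. Proposition 3.4 and (M1) now give (3.3). □

The first inequality in (3.3) is an equality when $r=2$.

## 4 Matrices with many stem vectors

Call *fan* a simple set of vectors contained in a plane. A fan of $k\geqslant1$ vectors has $2k$ sign vectors. By proposition 3.4, the direct sums of fans are the extremal configurations for bases. They have few circuits, but one more vector can turn each of their bases into a circuit.

**Construction 4.1 (linked fans)** Let $r\geqslant3$ and $q:=\lfloor r/2\rfloor$. Choose integers $k_1,\dots,k_q\geqslant2$ and $t\geqslant1$. The columns of $V$ are the following vectors of $\mathbb R^r$:

$$u_{i,j}:=e_{2i-1}+j\,e_{2i}\quad(i\in[1:q],\ j\in[1:k_i]),\qquad z_j:=w-j\,e_r\quad(j\in[1:t]),$$

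where $w:=e_1+e_3+\dots+e_{2q-1}$. This matrix is simple and has rank $r$. □

**Lemma 4.2 (counts for linked fans)** *In construction 4.1, one has $\prod_i(2k_i)\leqslant N\leqslant2t\prod_i(2k_i)$. The number of circuits with $r+1$ elements is at least*

$$t\prod_i\binom{k_i}2\quad\text{if $r$ is even},\qquad\binom t2\prod_i\binom{k_i}2\quad\text{if $r$ is odd}.$$

*Proof* The columns form $q+1$ fans, which gives the upper bound on $N$. The first $q$ fans involve disjoint pairs of coordinates, which gives the lower bound.

Select two columns in each of the first $q$ fans. They form a basis of $\operatorname{vect}\{e_1,\dots,e_{2q}\}$. A vector of this space has only nonzero coordinates in that basis as soon as, for each $i$, its component in $\operatorname{vect}\{e_{2i-1},e_{2i}\}$ is not a multiple of any $u_{i,j}$.

If $r$ is even, every $z_j$ has this property, so it forms a circuit with the selected columns. If $r$ is odd, $w$ has this property, and $j'z_j-jz_{j'}=(j'-j)w$. For $j\ne j'$, the selected columns together with $z_j$ and $z_{j'}$ therefore satisfy a relation with no zero coefficient. These $r+1$ vectors have rank $r$, so they form a circuit. □

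**Proposition 4.3 (almost quadratic lower bound)** *Let $k\geqslant q\geqslant2$. There is a simple integer matrix of rank $2q$ with $qk+1$ columns such that*

$$N\geqslant(2k)^q\qquad\text{and}\qquad2\varsigma\geqslant\frac{N^2}{8^{q+1}}.$$

*For $k=q\to\infty$, these matrices satisfy $p\leqslant(\log_2N)^2$ and $\varsigma=N^{2-o(1)}$.*

*Proof* Take $r=2q$, $k_i=k$ and $t=1$ in construction 4.1. We have $(1-1/k)^q\geqslant1/4$ and, by lemma 4.2, $N^2\leqslant4^{q+1}k^{2q}$. Hence

$$2\varsigma\geqslant2\binom k2^q\geqslant\frac{k^{2q}}{2^{q+1}}\geqslant\frac{N^2}{8^{q+1}}.$$

If $k=q$, then $\log_2N\geqslant q\log_2(2q)$. It follows that $p=q^2+1\leqslant(\log_2N)^2$ and $8^{q+1}=N^{o(1)}$. The matching upper bound on $\varsigma$ is (3.3). □

## 5 The exact order in fixed rank

In fixed rank, (3.3) and proposition 4.3 differ by a factor of order $p$. For general matroids this factor is needed. Indeed, the projective geometry of rank $r\geqslant2$ over a field with $\lambda$ elements has $p=\Theta_r(\lambda^{r-1})$ and $N=\prod_{i=0}^{r-1}(1+\lambda^i)$. As $\lambda\to\infty$, almost all its subsets of size $r+1$ are circuits, so that $\varsigma=\Theta_r(p^{r+1})=\Theta_r(pN^2)$.

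We show that, over $\mathbb R$, only the circuits with three elements can exceed the order $N^2$. Two known results are used.

- **(G1)** (Beck [1]; see also [14; theorem 10]) There is a constant $\gamma\in(0,1]$ such that $k\geqslant2$ points of a real projective space, at most $k/2$ of which are on a line, span at least $\gamma k^2$ lines. Counting incidences, at least $\gamma k$ of the points then lie on at least $\gamma k$ spanned lines each.
- **(G2)** (Fukuda, Saito, Tamura and Tokuyama [10]) An arrangement with $N$ cells in a space of dimension at most $r$ has at most $rN$ faces of codimension one.

### 5.1 Spread sets

**Definition 5.1 (spread set)** A nonempty simple set $Q$ is *$\varepsilon$-spread* if each proper subspace of $\operatorname{vect}(Q)$ contains at most $\varepsilon|Q|$ of its vectors. □

A singleton is $\varepsilon$-spread for every $\varepsilon>0$. We set $\varepsilon_h:=(\gamma/2)^h$. The next lemma is a variant, for cells, of the lower bounds on flats in [14]. Its proof uses the same induction by projection from a point.

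**Lemma 5.2 (cells produced by spread sets)** *Let $Q_1,\dots,Q_h$ be $\varepsilon_h$-spread sets, not necessarily distinct, in a Euclidean space of dimension at most $r$. Set $W_I:=\sum_{i\in I}\operatorname{vect}(Q_i)$ and suppose that*

$$\dim W_I\geqslant|I|+1\quad\text{for every nonempty } I\subseteq[1:h].\tag{5.1}$$

*Then the arrangement defined by $Q_1\cup\dots\cup Q_h$ has at least $c_h\prod_i|Q_i|$ cells, where $c_h>0$ depends only on $h$ and $r$.*

*Proof* We use induction on $h$, starting from $c_0=1$.

1) *Normalization.* Number the sets so that $W:=\operatorname{vect}(Q_h)$ has the largest dimension. Replace all the sets that span $W$ by the largest one among them, called $Q$. This preserves (5.1), adds no hyperplane and does not decrease the product. For every $i$, we now have either $Q_i=Q$ or $W\not\subseteq\operatorname{vect}(Q_i)$.

2) *Good vectors.* For $x\in Q$, let $\pi_x$ be the orthogonal projector on $x^\perp$. Call $x$ *good* if

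- (a) $x\notin W_I$ for every $I\subseteq[1:h-1]$ such that $W\not\subseteq W_I$,
- (b) either $\dim W=2$, or $\pi_x(Q\setminus\{x\})$ contains at least $\gamma|Q|$ pairwise non-colinear vectors.

If $\dim W\geqslant3$, a plane contains at most $\varepsilon_h|Q|\leqslant|Q|/2$ vectors of $Q$, so (G1) applies. In all cases, at least $\gamma|Q|$ vectors satisfy (b). At most $2^{h-1}\varepsilon_h|Q|\leqslant\gamma|Q|/2$ vectors violate (a). Hence at least $\gamma|Q|/2$ vectors are good.

3) *Projection.* Fix a good $x$ and define $Q_i'\subseteq x^\perp$ for $i<h$ as follows.

If $Q_i\ne Q$, take $Q_i':=\pi_x(Q_i)$. By (a), $\pi_x$ is injective on $\operatorname{vect}(Q_i)$. Thus $Q_i'$ is $\varepsilon_h$-spread and has $|Q_i|$ elements.

If $Q_i=Q$, then $\dim W\geqslant3$ by (5.1) with $I=\{i,h\}$. Take for $Q_i'$ a maximal simple subset of $\pi_x(Q\setminus\{x\})$. It spans $\pi_x(W)$ and has at least $\gamma|Q|$ elements. The preimage in $W$ of a proper subspace of $\pi_x(W)$ is a proper subspace of $W$, so $Q_i'$ is $(\varepsilon_h/\gamma)$-spread.

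All the $Q_i'$ are therefore $\varepsilon_{h-1}$-spread. They also satisfy (5.1). Indeed, let $I\subseteq[1:h-1]$ be nonempty. If $W\not\subseteq W_I$, then $\dim\pi_x(W_I)=\dim W_I$ by (a). Otherwise $\dim W_I=\dim W_{I\cup\{h\}}\geqslant|I|+2$, and the projection loses one dimension.

4) *Counting.* By induction, the arrangement induced on $x^\perp$ has at least $c_{h-1}\gamma^{h-1}\prod_{i<h}|Q_i|$ cells. These are faces of codimension one of the original arrangement, and distinct good vectors give distinct hyperplanes. By (G2), the claim holds with $c_h:=c_{h-1}\gamma^h/(2r)$. □

### 5.2 Splitting the circuits

**Lemma 5.3 (two halves of a circuit)** *Let $E$ be a simple set of real vectors of rank at most $r$, whose arrangement has $N$ cells. There is a family $\mathcal F$ of $O_r(N)$ subsets of $E$ such that every circuit with at least four elements is a disjoint union of two members of $\mathcal F$.*

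*Proof* 1) *Partition of $E$.* Set $\varepsilon:=\varepsilon_r$. Every nonempty $R\subseteq E$ has an $\varepsilon$-spread subset with at least $\varepsilon^r|R|$ elements. To find one, as long as the current set is not $\varepsilon$-spread, intersect it with a subspace that violates definition 5.1. Each step lowers the rank and keeps more than a fraction $\varepsilon$ of the vectors.

Extracting such subsets one after the other, we obtain a partition $P_1,P_2,\dots$ of $E$ into $\varepsilon$-spread *pieces* such that

$$\sum_{j'\geqslant j}|P_{j'}|\leqslant\varepsilon^{-r}|P_j|\quad\text{for all } j.\tag{5.2}$$

Let $E_0$ be the union of the singleton pieces and $E_1:=E\setminus E_0$. Applying (5.2) to the first singleton piece, if there is one, gives $|E_0|\leqslant\varepsilon^{-r}$.

2) *An auxiliary matroid.* For $I\subseteq E_1$, let $W(I)$ be the span of all the pieces that meet $I$, and set $\rho(I):=\dim W(I)-1$. The function $\rho$ is nondecreasing and submodular, and it is at least $1$ on nonempty sets. Call $I$ *free* if $|I'|\leqslant\rho(I')$ for every nonempty $I'\subseteq I$. For a nondecreasing submodular integer function, the sets so defined are the independent sets of a matroid, by the theorem of Edmonds and Rota [16; § 11.1]. We denote this matroid, which is a Dilworth truncation, by $D$, and we define

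$$\mathcal F:=\{I\subseteq E:\ I\cap E_1\text{ is free}\}.$$

3) *Size of $\mathcal F$.* Order $E_1$ by nondecreasing piece index. Let $x_1<\dots<x_h$ be the basis of $D$ found by the greedy algorithm, with $x_i\in P_{j_i}$. The pieces $P_{j_1},\dots,P_{j_h}$ satisfy (5.1), and $h<r$. Lemma 5.2 therefore gives $\prod_i|P_{j_i}|=O_r(N)$.

By the exchange axiom, any free set $y_1<\dots<y_l$ has $l\leqslant h$ and $y_i\geqslant x_i$ for all $i$. By (5.2), this leaves at most $\varepsilon^{-r}|P_{j_i}|$ choices for $y_i$. Hence

$$|\mathcal F|\leqslant2^{|E_0|}\prod_{i\in[1:h]}\big(1+\varepsilon^{-r}|P_{j_i}|\big)=O_r(N).$$

4) *Splitting a circuit.* Let $J$ be a circuit with $|J|\geqslant4$. We first observe that

$$|I|\leqslant2\rho(I)\quad\text{for every nonempty } I\subseteq J\cap E_1.\tag{5.3}$$

If $I\ne J$, then $I$ is linearly independent, so $|I|\leqslant\rho(I)+1\leqslant2\rho(I)$. If $I=J$, then $\rho(I)\geqslant|J|-2\geqslant|J|/2$.

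By Edmonds' partition theorem [8], $J\cap E_1$ is a disjoint union of two free sets provided that $|I|\leqslant2\operatorname{rank}_D(I)$ for all $I\subseteq J\cap E_1$. To check this condition, let $I_0$ be a maximal free subset of $I$. Call a nonempty $X\subseteq I_0$ *tight* if $\rho(X)=|X|$. By submodularity, two tight sets that meet have a tight union. The maximal tight sets are thus disjoint.

For $v\in I\setminus I_0$, the maximality of $I_0$ gives $X\subseteq I_0$ with $\rho(X\cup\{v\})\leqslant|X|$. This $X$ is nonempty and tight, and $W(\{v\})\subseteq W(X)$. Attach $v$ to the maximal tight set containing $X$. Adding to a maximal tight set $X'$ all its attached elements does not change $\rho(X')=|X'|$. By (5.3), the enlarged set has at most $2|X'|$ elements. Summing over $X'$, and counting the remaining elements of $I_0$ once, we get $|I|\leqslant2|I_0|$, as required.

It remains to add $J\cap E_0$ to either of the two free sets. □

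### 5.3 The extremal function

In the next statement, $p$ and $N$ are prescribed upper bounds. The restriction on $N$ is mild, since a simple matrix has at least twice as many Jacobians as columns.

**Proposition 5.4 (largest number of stem vectors in fixed rank)** *Let $r\geqslant3$, $p\geqslant3r$ and $N\geqslant2^{r+1}p$. Among the simple real matrices of rank $r$ with at most $p$ columns and at most $N$ Jacobians, the largest number of stem vectors is*

$$\Theta_r\Big(p^3+\min\big(N^2,\ Np^{\lceil r/2\rceil},\ p^{r+1}\big)\Big).\tag{5.4}$$

*The upper bound needs no restriction on $p$ and $N$. Among the simple real matrices of rank $r$ with at most $p$ columns, the largest number of stem vectors per Jacobian is $\Theta_r(p^{\lceil r/2\rceil})$.*

*Proof* 1) *Upper bound.* At most $p^3$ circuits have three elements. By lemma 5.3, any other circuit is a disjoint union of two members of $\mathcal F$. The smaller one has at most $\lfloor(r+1)/2\rfloor=\lceil r/2\rceil$ elements. The number of these circuits is therefore bounded by $|\mathcal F|^2$ and by $|\mathcal F|(p+1)^{\lceil r/2\rceil}$. It is also bounded by $(p+1)^{r+1}$.

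2) *Lower bound.* We use construction 4.1. Set $L:=\lfloor p/(q+1)\rfloor\geqslant3$ and $K:=t\prod_ik_i$. By lemma 4.2, the matrix is admissible if all the $k_i$ and $t$ are at most $L$ and $2^{q+1}K\leqslant N$. These conditions hold for $k_1=L$ and $k_2=\dots=k_q=t=2$.

From there, raise $k_2$ up to $L$, one unit at a time, then $k_3$, and so on, ending with $t$. Stop earlier if the next step would violate $2^{q+1}K\leqslant N$. A step at most doubles $K$, and $t$ stays equal to $2$ until all the $k_i$ equal $L$. At the end, we thus have

$$K=\Omega_r\big(\min(N,p^{q+1})\big)\qquad\text{and}\qquad\prod_ik_i\geqslant\min(K/2,L^q).$$

If $r$ is odd, lemma 4.2 gives $\varsigma\geqslant4^{-q-1}K^2=\Omega_r(\min(N^2,p^{r+1}))$. If $r$ is even, it gives

$$\varsigma\geqslant4^{-q}K\prod_ik_i=\Omega_r\big(\min(N^2,Np^{r/2},p^{r+1})\big).$$

The first fan provides $\binom L3=\Omega_r(p^3)$ further circuits. This proves (5.4).

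3) *Ratio.* Apply the upper bound with the actual numbers of columns and Jacobians, and use $p^3\leqslant Np^2$. This bounds the ratio by $O_r(p^{\lceil r/2\rceil})$. Conversely, (5.4) with $N=2^{r+1}p^{\lceil r/2\rceil}$ gives a matrix with $\Omega_r(Np^{\lceil r/2\rceil})$ stem vectors and at most $N$ Jacobians. □

Combining lemma 5.3 with section 3 removes the dependence on the rank, at a small cost in the exponent.

**Corollary 5.5 (a bound independent of $p$ and $r$)** *For every $\delta>0$, there is a constant $C_\delta$ such that every simple real matrix has at most $C_\delta N^{2+\delta}$ circuits with four or more elements. The exponent $2$ cannot be lowered.*

*Proof* Fix an integer $\ell\geqslant\max(3,2/\delta)$. A circuit whose size is in $[4:\ell+1]$ lies in a flat $G$ of rank at most $\ell$. By lemma 5.3, $G$ contains $O_\ell(N(G)^2)$ such circuits. By (M1) and (M3), $N(G)^2\leqslant2^\ell\mu(G)N$. Summing over $G$ with (M2) gives $O_\ell(N^2)$ circuits.

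For $k>\ell$, let $\varsigma_{k+1}$ be the number of circuits of size $k+1$ and $i_k$ the number of independent sets of size $k$. Deleting an entry of an ordered circuit leaves an ordered independent set. The Loomis–Whitney inequality [13] therefore gives

$$\big((k+1)!\,\varsigma_{k+1}\big)^k\leqslant(k!\,i_k)^{k+1},$$

whence $\varsigma_{k+1}\leqslant i_k^{1+1/k}$. By corollary 3.5,

$$\sum_{k>\ell}\varsigma_{k+1}\leqslant\Big(\sum_ki_k\Big)^{1+1/\ell}\leqslant N^{2+\delta}.$$

The last claim holds because the circuits counted in proposition 4.3 have $2q+1\geqslant5$ elements. □

## 6 Consequences for the computation of the B-differential

Let $\mathcal S_k$ be the set of feasible sign vectors of the first $k$ columns, so that $|\mathcal S_k|\leqslant N$. The algorithms of [17,6] explore a tree of such partial sign vectors, which has at most $pN$ nodes. They differ in how they recognize an infeasible child.

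### 6.1 Using all the stem vectors

**Proposition 6.1 (cost of the dual approach)**

1) *For a simple matrix, the stem vectors can be listed in $\operatorname{poly}(n,p)\,N^2$ exact arithmetic operations. The algorithm* STEM *then lists $\mathcal S$ in $\operatorname{poly}(p)\,N^3$ operations.*
2) *On the matrices of proposition 4.3 with $k=q\to\infty$, every algorithm that lists all the stem vectors takes at least $N^{2-o(1)}$ steps. On the same matrices, the algorithm of Rada and Černý solves at most $N^{1+o(1)}$ LO problems, each of size $N^{o(1)}$.*

*Proof* 1) Generate the independent sets $I$ by a depth-first search that adds indices in increasing order, as in [18]. For each $j$ larger than the indices in $I$, Gaussian elimination decides whether $I\cup\{j\}$ is independent, is a circuit, or is neither. Every circuit is met exactly once, and the search has at most $N^2$ nodes by corollary 3.5. Next, STEM compares at most $2pN$ sign vectors with at most $pN^2$ stem vectors.

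2) There are $N^{2-o(1)}$ stem vectors to write. On the other hand, $p=N^{o(1)}$ and the entries of $V$ are integers of absolute value at most $p$. □

The lower bound covers STEM and the options $\mathrm D_3$ and $\mathrm D_4$, whatever the order of the columns and the method that generates the circuits.

### 6.2 Using some of the stem vectors

**Definition 6.2 (sufficient family)** A family of circuits is *sufficient* if each $s\in\mathcal S^c$ contains a stem vector of one of them. The smallest size of a sufficient family is denoted by $\kappa$. □

Knauer, Montejano and Ramírez Alfonsín [12; theorem 4.3] use arrangements with many simplices to bound from below a related quantity, the number of circuits that determine an oriented matroid. The example below follows a similar idea, with the simplices collapsed to points.

**Proposition 6.3 (indispensable stem vectors)**

1) *Every matrix with nonzero columns satisfies $\kappa\leqslant pN$.*
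2) *For $k\geqslant r\geqslant3$, there is a simple integer matrix of rank $r$ with $p\leqslant2rk$, $N\geqslant k^{r-1}$ and $\kappa\geqslant N/(6r^2)$.*

*Proof* 1) Consider the shortest infeasible prefix of some $s\in\mathcal S^c$. Removing its last component leaves an element of some $\mathcal S_j$, and this element has at most one infeasible child. There are therefore at most $pN$ such prefixes. Each contains a stem vector, and choosing one for each prefix gives a sufficient family.

2) Set $q:=r-1$ and index the coordinates of $\mathbb R^r$ by $[0:q]$. Take as columns

$$e_0,\qquad e_i-j\,e_0\quad(i\in[1:q],\ j\in[1:k]),\qquad e_1+\dots+e_q-j\,e_0\quad(j\in[q:qk]).$$

This matrix is simple, has rank $r$ and has at most $2rk$ columns.

Let $y\in[1:k]^q$. The columns orthogonal to $d:=(1,y)$ are the $q$ vectors $e_i-y_ie_0$ and their sum. They form a circuit $J_y$. Define $s^y$ to be $+1$ on these $q$ vectors, $-1$ on their sum, and the sign of $v^{\mathsf T}d$ on every other column $v$. Then $s^y$ contains a stem vector of $J_y$, so $s^y\in\mathcal S^c$.

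If one column of $J_y$ is dropped, the other $q$ are linearly independent. A small perturbation of $d$ then realizes all the remaining signs of $s^y$. Consequently, any circuit that has a stem vector in $s^y$ contains $J_y$, and hence equals $J_y$. Every sufficient family thus contains all the $J_y$, which gives $\kappa\geqslant k^q$.

By symmetry, $N/2$ is the number of cells in the affine space $d_0=1$. There, the hyperplanes $d_i=j$ form a grid of $(k+1)^q$ open boxes, so $N\geqslant k^q$. Group the boxes into $(k+1)^q-k^q\leqslant q(k+1)^{q-1}$ chains, by joining each box to the one whose indices are all larger by one. A hyperplane $d_1+\dots+d_q=j$ meets at most one box in each chain. These hyperplanes are parallel and there are at most $qk$ of them. Since $k\geqslant q$,

$$\frac N2\leqslant(k+1)^q+q^2k\,(k+1)^{q-1}\leqslant r^2(k+1)^q\leqslant3r^2k^q\leqslant3r^2\kappa.\qquad\square$$

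The option $\mathrm D_2$ of [6] starts from $p-r$ circuits and learns at most one more from each LO problem. Every branch that it rejects contains a stem vector of a stored circuit [6; proposition 5.9 and algorithm 5.12]. The circuits stored at termination therefore form a sufficient family, and at least $\kappa-(p-r)$ LO problems are solved. For $k=r\to\infty$ in proposition 6.3(2), this number is at least $N^{1-o(1)}$, even if the order of the columns is chosen anew at each node. On these matrices, the gain over [17] in the number of LO problems is at most a factor $N^{o(1)}$.

## 7 Discussion

For simple matrices, and up to factors polynomial in $p$, the worst-case number of stem vectors is $N^2$, while the worst-case number of those that are needed is $N$. Faster circuit generation can improve the options that compute all the stem vectors, but it cannot bring their exponent below 2. A dual algorithm with a linear dependence on $N$ has to select its stem vectors, as the option $\mathrm D_2$ does. These lower bounds concern algorithms that list or store stem vectors, and they do not restrict other ways of computing $\partial_BH(x)$.

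Three finer questions are left open. The rank enters (3.3) through the factor $2^{-r}$ and proposition 4.3 through $8^{-r/2}$, and we do not know the optimal base. We do not know whether corollary 5.5 holds with $\delta=0$ uniformly in the rank. Finally, proposition 6.3 leaves a gap of order $pr^2$ for $\kappa$, and it would be useful to know whether $\kappa=O_r(N)$ always holds.
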